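# Efficient nonparametric M-estimation for spatial regression: the variance bound is a Green function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel M-estimators computed from a mixing random field $(X_i,Y_i)$ have the same asymptotic variance as for independent data. We determine how far this variance can be lowered without changing the bias. The conditional law of $Y$ given $X$ is only assumed to be Hölder in the covariate, and the dependence structure is unknown. We construct a reweighted kernel estimator whose limit covariance is not that of the Brownian bridge but the Green function of $-d^2/du^2+J(u)$. Here $J(u)$ is the Fisher information that the rest of the field carries about the conditional rank $u$ of one response. For conditional quantiles and bounded monotone scores, the variance is strictly reduced unless the response is conditionally independent of the rest of the field. We assume a regular design on a cube and absolute regularity at a rate faster than any power. The conditional ranks must either be independent of the covariates, or depend on them more smoothly than the conditional law does. A matching local asymptotic minimax bound and a convolution theorem for the kernel-smoothed target hold in the first case without further conditions, and in the second case for regular Markov fields.

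*Keywords:* Robust estimation, Spatial process, Asymptotic efficiency, Conditional quantile, Copula, Green function.

*MSC:* 62G08, 62G20, 62G35, 62M30.

## 1 Introduction

Measurements taken at neighbouring locations are seldom independent, whether they come from field trials, pollution networks or images; see Cressie (1991) and Guyon (1995). Kernel methods for such data go back to Tran (1990). Regression was treated by Biau and Cadre (2004), Hallin et al. (2004) and Carbon et al. (2007), and quantile regression by Hallin et al. (2009). To guard against outliers, Gheriballah et al. (2010) studied a kernel version of the M-estimator of Huber (1964), and Gheriballah and Rouane (2014) considered its quadratic and $L_p$ errors. In this literature the asymptotic variance, whenever it is computed, is that of independent observations. This shows that weak dependence does no harm to the estimator. It leaves open whether the estimator makes good use of the data.

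Partial answers exist for more structured models. With additive errors, a conditional mean can be estimated better by linear prewhitening (Xiao et al. (2003), Martins-Filho and Yao (2009)). With independent data one can adapt to the error distribution (Linton and Xiao (2007), Young et al. (2026)). The closest work concerns unconditional margins under a known or parametric copula. There the efficient scores solve Sturm–Liouville equations (Bickel et al. (1993, Section 4.7), Klaassen and Wellner (1997)), and sieve likelihood improves on the empirical distribution function (Chen et al. (2006), and Chen et al. (2009) for Markov chains). Chen and Tokdar (2021) use parametric copula processes in Bayesian linear quantile regression for spatial data.

The aim of this paper is to find and attain the efficiency bound for spatial M-regression with no additive structure and no parametric model for the dependence. The Sturm–Liouville form of the answer is suggested by the copula literature just cited. What is new is that it holds for an entire random field, even one without joint densities, and that it is attained when the copula is unknown and nonparametric. The dependence can be learned from many more sites than those in the kernel window. The estimator is still a kernel M-estimator, and one set of weights serves all score functions.

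Two restrictions should be noted. Our mixing condition is stronger than the polynomial strong mixing of Gheriballah and Rouane (2014). Also, efficiency is understood for a given kernel and bandwidth, that is, with the bias held fixed.

Section 2 describes the model and the estimator, and Section 3 lists the hypotheses. Section 4 contains the variance formula, its attainment, the lower bound and two examples. The auxiliary lemmas are proved in the Appendix.

## 2 The model

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z^N$, be a strictly stationary field with values in $[0,1]^d\times\mathbb R$. It is observed on $\mathcal I_n=\prod_{k\le N}\{1,\dots,n_k\}$. We put $n=n_1\cdots n_N$ and let $n\to\infty$ with the ratios $n_j/n_k$ bounded. Distances between sites are in the maximum norm. Throughout, the field is absolutely regular in the sense that, for finite sets $E,E'$,

$$\|\mathcal L(Z_E,Z_{E'})-\mathcal L(Z_E)\otimes\mathcal L(Z_{E'})\|_{TV}\le C(|E|+|E'|)^C\,\varphi(\operatorname{dist}(E,E')),\tag{2.1}$$

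where $\varphi$ decreases faster than every power.

The conditional distribution function $F(y|x')$ of $Y_0$ given $X_0=x'$ is assumed continuous in $y$, with quantile function $Q(u|x')$. The *conditional rank* $U_i=F(Y_i|X_i)$ is uniform on $[0,1]$ and independent of $X_i$, and $Y_i=Q(U_i|X_i)$ almost surely. We call the law of the field $(X_i,U_i)$ the *copula*. The function $F$ and the copula can be varied separately. The configuration seen from site $i$ is

$$W_i=\big(U_i,\ (X_{i+j},U_{i+j})_{j\ne0}\big).$$

A function $\zeta(w)$ has *range* $M$ if it involves only sites with $|j|\le M$. We write $\partial_j\zeta$ for its derivative in $u_j$.

Fix an interior point $x$ and a score $\psi_x(y,t)$. The parameter $\theta_x$ is the zero in $t$ of $\Psi(x,t)$, where $\Psi(x',t)=E[\psi_x(Y_0,t)|X_0=x']$. The M-estimator with weights $\pi_i$ is

$$\inf\Big\{t:\ \sum_i\pi_i\psi_x(Y_i,t)\le0\Big\}.\tag{2.2}$$

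The usual kernel M-estimator takes $\pi_i=K_i=K((X_i-x)/h)$. Write $E^K\xi=E[K_0\xi]/EK_0$. The kernel estimators of $F(\cdot|x)$ and $\theta_x$ are centred at

$$F_h(y)=E^K1\{Y_0\le y\},\qquad \theta_h(F)=\inf\{t:E^K\psi_x(Y_0,t)\le0\},$$

and $\theta_h(F)-\theta_x$ is the familiar smoothing bias.

We now define new weights. With $s<s'$ as in Section 3, set

$$M=\lceil\log\log n\rceil,\quad q=\lceil e^{\sqrt{\log n}}\rceil,\quad h_0=1/\lceil h^{-1-s/(2d)}\rceil,\quad h_1=h^{(s+s')/(2s')}.$$

These values are chosen for convenience in the proofs. Let $\mathcal I^0$ consist of the observed sites with $i_1\le n_1/\log n$. Let $\mathcal I^1$ consist of those with $i_1\ge2n_1/\log n$ whose $M$-neighbourhood is observed. For an array $(z_i)$ put $\langle z\rangle=\sum_{\mathcal I^1}K_iz_i/\sum_{\mathcal I^1}K_i$.

*Step 1: ranks.* Partition $[0,1]^d$ into cubes of side $h_0$. On each cube, let $\tilde F(y|\cdot)$ be the least squares affine fit of $1\{Y_l\le y\}$ on $X_l$, $l\in\mathcal I^0$. Put $\tilde U_i=\tilde F(Y_i|X_i)$, and define $\tilde W_i$ accordingly.

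*Step 2: control variates.* Let $p(w)$ be the vector of all monomials of range $M$ and degree at most $M$. Let $b_k(u)=-\sqrt2\cos(\pi ku)/(\pi k)$, so that $(b_k')_{k\ge1}$ is an orthonormal basis of $L^2(0,1)$. Put

$$z_i=p(\tilde W_i)-\sum_{k\le q}\hat d_k\,b_k(\tilde U_i),\qquad \hat d_k=\langle\partial_0p(\tilde W)\,b_k'(\tilde U)\rangle .$$

Fit $z_i$ by least squares to a quadratic polynomial in $X_i$, using the sites of $\mathcal I^1$ with $|X_i-x|\le h_1$. Let $\hat c_i$ be the residuals.

*Step 3: weights.* For $i\in\mathcal I^1$ put

$$\pi_i=K_i\Big\{1-\langle\hat c\rangle^\top\big(\langle\hat c\hat c^\top\rangle+M^{-1}\mathrm{Id}\big)^{-1}\hat c_i\Big\}.\tag{2.3}$$

Our estimators are $\hat\theta_x$, given by (2.2) with these weights, and $\hat F(y)=\sum\pi_i1\{Y_i\le y\}/\sum\pi_i$. Undefined quantities are set to zero.

The correction by the $b_k$ makes the controls insensitive, to first order, to the error in $\tilde U_i$. This is essential, because that error is at least as large as the one we want to reduce. The weights (2.3) are calibration weights in the sense of Deville and Särndal (1992). A second, wider window is also used by Young et al. (2026).

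## 3 Assumptions

We write $C^s$ for the Hölder space with $\lceil s\rceil-1$ bounded derivatives, the last being Hölder of order $s+1-\lceil s\rceil$. Let $B$ be a fixed small ball centred at $x$.

**(H1)** The density $f$ of $X_0$ is bounded away from $0$ and $\infty$ on $[0,1]^d$, and is continuous at $x$. The pairs $(X_0,X_j)$, $j\neq0$, have densities that are uniformly bounded on $B\times[0,1]^d$.

**(H2)** $\sup_y\|F(y|\cdot)\|_{C^s}<\infty$ for some $0<s\le2$.

**(H3)** The score $\psi_x$ is bounded, nonincreasing in $t$, and continuous at $(y,\theta_x)$ for $F(\cdot|x)$-almost every $y$. The functions $\Psi$ and $\partial_t\Psi$ are continuous near $(x,\theta_x)$, and $\Gamma=-\partial_t\Psi(x,\theta_x)>0$.

**(H4)** $K$ is a bounded probability density with compact support, and $h\asymp n^{-1/(2s+d)}$.

**(H5)** Let $P_{x'}$ be the conditional law of $W_0$ given $X_0=x'$, with expectation $E_{x'}$. One of the following holds.

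(a) The fields $(U_i)$ and $(X_i)$ are independent. In this case we delete the covariates from $W_i$, so that $P_{x'}$ is the law of $(U_j)$, and we take $s'=3$.

(b) For some $s'\in(s,3]$, all $m\ge1$ and all measurable $\zeta$ of range $m$, the function $x'\mapsto E_{x'}\zeta$ has $C^{s'}(B)$ norm at most $\exp(Cm^C)\sup|\zeta|$.

The inequality in (b) is trivially true in case (a). Hypothesis (H3) allows quantiles, $\psi_x(y,t)=\tau-1\{y\le t\}$. No moment of $Y$ is required. Case (a) covers the models $Y_i=H(X_i,e_i)$ with $H$ strictly increasing in a continuously distributed error $e_i$, the error field being independent of the design. It puts no smoothness condition on the law of the rank field.

We next define the information, following the variational definition of Huber (1964). Let $\mathcal D$ be the set of continuous functions $\zeta(w)$ of finite range with $\partial_0\zeta$ continuous. For open $A\subset(0,1)$, let $\mathcal D(A)$ consist of those that vanish for $u_0$ outside a compact subset of $A$. Let $O=O_x$ be the union of the open intervals $A$ such that $|E_x\partial_0\zeta|\le C_A(E_x\zeta^2)^{1/2}$ on $\mathcal D(A)$.

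By the Riesz theorem and a partition of unity, there is a unique $\ell=\ell_x$ on $\{U_0\in O\}$, square integrable locally in $U_0$, such that

$$E_x\partial_0\zeta=-E_x[\ell\zeta],\qquad\zeta\in\mathcal D(O).\tag{3.1}$$

Taking $\zeta=\zeta(u_0)$ gives $E_x[\ell|U_0]=0$. We put

$$J(u)=J_x(u)=E_x[\ell^2\,|\,U_0=u],\qquad u\in O .$$

In smooth cases $O=(0,1)$, and $J(u)$ is the Fisher information about $u$ in the rest of the field, given $X_0=x$ and $U_0=u$.

The last hypothesis describes a regular Markov field. It is used only for the lower bound, and only in case (b).

**(H6)** For $x'\in B$ we have $O_{x'}=(0,1)$, and $\ell_{x'}(w)$ is jointly measurable and of fixed finite range. For each compact $A\subset(0,1)$, $E_{x'}[\ell_{x'}^41\{U_0\in A\}]$ is bounded on $B$, and $\int_A|J_{x'}-J_x|\to0$ as $x'\to x$.

## 4 Main results

Throughout, $\varepsilon=(nh^d)^{-1/2}\asymp h^s$ and $g_\psi(u)=\psi_x(Q(u|x),\theta_x)$. Note that $\int_0^1 g_\psi=0$.

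### 4.1 The variance formula

Let $\mathcal H$ be the Hilbert space of those $v\in H_0^1(0,1)$ that vanish outside $O$ and satisfy

$$\|v\|_{\mathcal H}^2=\int_0^1v'^2+\int_OJv^2<\infty .$$

Its reproducing kernel $G(u,u')$ is the Green function of $-d^2/du^2+J$ on $O$ with Dirichlet conditions, extended by zero. If $O=(0,1)$ and $J=0$, then $G(u,u')=u\wedge u'-uu'$. For $g\in L^2(0,1)$ define

$$V(g)=\sup_{\|v\|_{\mathcal H}\le1}\Big(\int gv'\Big)^2 .$$

For $g$ of bounded variation, $V(g)=\iint G(u,u')\,dg(u)\,dg(u')$.

For $\zeta\in\mathcal D$ put $A_{x'}\zeta(u)=E_{x'}[\partial_0\zeta\,1\{U_0\le u\}]$. Let $\mathcal C$ be the closure in $L^2(P_x)$ of $\{\zeta-A_x\zeta(U_0):\zeta\in\mathcal D\}$. This is the space of ideal control variates, and it contains the constants.

**Theorem 4.1.** *Under (H5), the map $v\mapsto S_v=-v'(U_0)-v(U_0)\ell$ is an isometry from $\mathcal H$ onto $\mathcal C^\perp$, and $C_c^\infty(O)$ is dense in $\mathcal H$. Consequently*

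$$V(g)=\inf_{c\in\mathcal C}E_x\,(g(U_0)-c)^2 .\tag{4.1}$$

**Proof.** The isometry follows from $E_x[\ell|U_0]=0$. For $v\in\mathcal H$, the functions $\operatorname{sgn}(v)(|v|-\eta)_+$ have compact support in $O$ and tend to $v$ in $\mathcal H$ as $\eta\downarrow0$. Since $J$ is locally integrable on $O$, mollifying them proves the density.

For $v\in C_c^\infty(O)$, (3.1) applied to $v\zeta$ gives

$$E_x[S_v\zeta]=E_x[v(U_0)\partial_0\zeta],\qquad\zeta\in\mathcal D,\tag{4.2}$$

and this extends to $v\in\mathcal H$ by density. Also $E_x[S_vA_x\zeta(U_0)]=-\int v'A_x\zeta=E_x[v(U_0)\partial_0\zeta]$. Hence $S_v\in\mathcal C^\perp$.

Conversely, let $S\in\mathcal C^\perp$ and put $v(u)=E_x[S1\{U_0>u\}]$. Then $v\in H_0^1(0,1)$, $v'(U_0)=-E_x[S|U_0]$, and

$$E_x[S\zeta]=E_x[SA_x\zeta(U_0)]=E_x[v(U_0)\partial_0\zeta],\qquad\zeta\in\mathcal D.\tag{4.3}$$

By approximation in $H^1$, the outer equality also holds for $\chi(u_0)\zeta$ with $\chi\in H^1(0,1)$. For $\zeta\in\mathcal D(\{v\neq0\})$ we may therefore apply it to $\zeta/v$. This gives

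$$E_x\partial_0\zeta=E_x\big[\zeta\,(S+v'(U_0))/v(U_0)\big].$$

Thus $\{v\ne0\}\subset O$, and $v\ell=-(S+v')$ on this set. Hence $v\in\mathcal H$. By (4.2) and (4.3), $S-S_v$ is orthogonal to the dense set $\mathcal D$, so $S=S_v$. Finally, $E_x[g(U_0)S_v]=-\int gv'$, which gives (4.1). ∎

**Corollary 4.1.** *Assume (H5). If $\int g=0$, then $V(g)\le\int g^2$. If $g$ is also monotone and not almost everywhere zero, equality holds if and only if $U_0$ is independent of the other coordinates of $W_0$ under $P_x$. In case (a), this means that the ranks are i.i.d.*

**Proof.** The inequality follows from (4.1), and equality means that $g(U_0)=S_v$ for some $v\in\mathcal H$. In that case $v(u)=\int_u^1g$ and $v(U_0)\ell=0$. For monotone $g\neq0$, this $v$ has no zero in $(0,1)$. So $O=(0,1)$ and $\ell=0$.

Then (3.1) gives $E_x[\chi'(U_0)\zeta]=0$ for all $\chi\in C_c^\infty(0,1)$ and all $\zeta\in\mathcal D$ not involving $u_0$. So $E_x[\zeta|U_0]$ is constant, which is independence. Conversely, independence gives $O=(0,1)$ and $J=0$, hence equality. ∎

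### 4.2 Asymptotic normality

Let $\mathcal F_n(L)$ be the set of conditional distribution functions $F'$ such that

$$\sup_y\|F'(y|\cdot)\|_{C^s}\le L,\qquad\Big|\frac{dF'(\cdot|x')}{dF(\cdot|x')}-1\Big|\le L\varepsilon\quad\text{for all }x' .$$

When we replace $F$ by $F'$, the copula stays fixed. Put

$$\sigma_*^2=\frac{V(g_\psi)\int K^2}{f(x)\Gamma^2},\qquad\sigma_0^2=\frac{\int g_\psi^2\,\int K^2}{f(x)\Gamma^2}.$$

**Theorem 4.2.** *Assume (2.1) and (H1)–(H5).*

*(i) For every $L$, under any sequence $F_n\in\mathcal F_n(L)$,*

$$\sqrt{nh^d}\,\big(\hat\theta_x-\theta_h(F_n)\big)\Rightarrow\mathcal N(0,\sigma_*^2).$$

*The usual kernel M-estimator satisfies the same statement with $\sigma_0^2$.*

*(ii) Under $F$, the process $\sqrt{nh^d}(\hat F-F_h)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centred Gaussian process with covariance*

$$\frac{\int K^2}{f(x)}\;G\big(F(y|x),F(y'|x)\big).$$

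Suppose that $\psi_x$ is monotone in $y$ and $\sigma_0>0$. By Corollary 4.1, $\sigma_*<\sigma_0$ as soon as $Y_0$ depends on the rest of the field given $X_0=x$.

The proof needs some notation. We write $\xi_n\prec a_n$ if $P(|\xi_n|>n^\eta a_n)=O(n^{-D})$ for all $\eta,D>0$. A term is *small* if it is $\prec n^{-a}$ for some $a>0$. It is *negligible* if it is $\varepsilon$ times a small term. Averages over $\mathcal I^0$ and $\mathcal I^1$ are denoted by $\mathbb P_0$ and $\mathbb P_1$. The vector $p$ has $e^{O(M\log M)}=q^{o(1)}$ coordinates, and $q=n^{o(1)}$. Put

$$d_k=E_x[\partial_0p\;b_k'(U_0)],\qquad c=p-\sum_{k\le q}d_kb_k(u_0),\qquad c_i=c(W_i)-E_{X_i}c .$$

We write $\langle c\rangle$ for the kernel average of the centred variables $c_i$.

The theorem rests on the following lemmas, which are proved in the Appendix under its hypotheses. Lemmas 4.1–4.4 use $F$ only through its continuity and the bound in (H2). They therefore hold along any sequence $F_n\in\mathcal F_n(L)$.

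**Lemma 4.1.** *Let $\xi_i$ be the translates of a function of $(Z_j)_{|j|\le M}$, with $|\xi_0|\le A1\{X_0\in B_n\}$ and $P(X_0\in B_n)\le\nu$, where $\nu\ge1/n$.*

*(i) Both $\mathbb P_0\xi-E\xi_0$ and $\mathbb P_1\xi-E\xi_0$ are $\prec A\sqrt{\nu/n}$, with constants not depending on $\xi$. The same bound holds for the supremum over $y$ when $\xi_i$ is multiplied by $1\{Y_i\le y\}$ or by $F(y|X_i)$.*

*(ii) If $B_n$ is a ball of radius $Ct$ about $x$, with $t\in\{h,h_1\}$, then $\sum_{j\ne0}|\operatorname{Cov}(\xi_0,\xi_j)|\le CA^2t^{3d/2}$.*

*(iii) Suppose in addition that $t=h$, $A\le n^{o(1)}$ and $h^{-d}\operatorname{Var}\xi_0\to\sigma^2$. Then $\varepsilon\sum(\xi_i-E\xi_i)\Rightarrow\mathcal N(0,\sigma^2)$, the sum being over any $n(1-o(1))$ sites of $\mathcal I_n$.*

**Lemma 4.2.** *Let $t\in\{h,h_1\}$ and $|k(x')|\le C1\{|x'-x|\le Ct\}$. Let $\zeta$ be a coordinate of $c$ or one of $b_1(u_0),\dots,b_q(u_0)$. Then, uniformly in $\zeta$,*

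$$t^{-d}\,\mathbb P_1\big[k(X)\{\zeta(\tilde W)-\zeta(W)\}\big]=T+\text{a negligible term},$$

*where $T\prec(nt^d)^{-1/2}$ and*

$$ET^2\le\frac{C\log n}{nt^d}\sup_{|x'-x|\le Ct}\|A_{x'}\zeta\|_\infty^2 .$$

**Lemma 4.3.** *The quantity $\max_{K_i\ne0}|\hat c_i-c_i|$ is small. Moreover $\langle\hat c\rangle\prec\varepsilon$ and $|\langle\hat c\rangle-\langle c\rangle|=o_P(\varepsilon/M)$.*

**Lemma 4.4.** *Let $g_n(x',u)$ and $g(u)$ be uniformly bounded, with $\int g=0$ and $E^K(g_n(X_0,U_0)-g(U_0))^2\to0$. Then*

$$\varepsilon^{-1}\Big(\frac{\sum\pi_ig_n(X_i,U_i)}{\sum_{\mathcal I^1}K_i}-E^Kg_n\Big)\Rightarrow\mathcal N\Big(0,\frac{V(g)\int K^2}{f(x)}\Big).$$

**Lemma 4.5.** *The process $\varepsilon^{-1}(\hat F-F_h)$ is asymptotically equicontinuous for the semimetric $|F(y|x)-F(y'|x)|$.*

**Proof of Theorem 4.2.** By Lemma 4.3, $\max_{K_i\neq0}|\pi_i/K_i-1|$ is small. So with probability tending to one the weights are nonnegative, and $\hat\Psi(t)=\sum\pi_i\psi_x(Y_i,t)/\sum_{\mathcal I^1} K_i$ is nonincreasing.

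Let $\Psi_n(t)=E^K\psi_x(Y_0,t)$ under $F_n$. It differs by $O(\varepsilon)$ from the same function under $F$. As $\psi_x$ is monotone in $t$, their increments agree up to a factor $1+O(\varepsilon)$. By (H3), $\theta_n=\theta_h(F_n)$ tends to $\theta_x$, and for fixed $\tau$,

$$\Psi_n(\theta_n+\varepsilon\tau)=-\Gamma\varepsilon\tau+o(\varepsilon).$$

Let $Q_n$ be the quantile function of $F_n$. At each continuity point $u$ of $Q(\cdot|x)$ we have $Q_n(u|x')\to Q(u|x)$, uniformly over $|x'-x|\le Ch$. By (H3) and dominated convergence, Lemma 4.4 applies to $g_n(x',u)=\psi_x(Q_n(u|x'),\theta_n+\varepsilon\tau)$ and $g=g_\psi$. Hence

$$\varepsilon^{-1}\hat\Psi(\theta_n+\varepsilon\tau)\Rightarrow\mathcal N(-\Gamma\tau,\Gamma^2\sigma_*^2).$$

When $\hat\Psi$ is nonincreasing, $\{\hat\Psi(t)\le0\}\subset\{\hat\theta_x\le t\}\subset\{\hat\Psi(t')\le0\}$ for $t<t'$. This proves (i) for $\hat\theta_x$. For the usual estimator, use Lemma 4.1(iii) in place of Lemma 4.4.

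For (ii), apply Lemma 4.4 to linear combinations of the variables $1\{Y_0\le y\}-F_h(y)$. The formula $V(g)=\iint G\,dg\,dg$ identifies the finite-dimensional limits, and Lemma 4.5 completes the proof. ∎

### 4.3 The lower bound

**Theorem 4.3.** *Assume (2.1) and (H1)–(H5). In case (H5)(b), assume also (H6). Let $T_n$ range over all estimators, including those that use the true copula.*

*(i) For every bounded, continuous, nondecreasing $\rho:[0,\infty)\to[0,\infty)$,*

$$\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_{T_n}\sup_{F'\in\mathcal F_n(L)}E_{F'}\,\rho\big(\sqrt{nh^d}\,|T_n-\theta_h(F')|\big)=E\rho\big(|\mathcal N(0,\sigma_*^2)|\big),$$

*and $\hat\theta_x$ attains this value.*

*(ii) Suppose that $\sqrt{nh^d}(T_n-\theta_h(F_n))$ has the same limit law under all sequences $F_n\in\mathcal F_n(L)$, for all $L$. Then this law is the convolution of $\mathcal N(0,\sigma_*^2)$ with a probability measure.*

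We use the following submodels. Fix nonzero $v\in C_c^\infty(O)$ and $a\in C_c^\infty(\mathbb R^d)$. Put $a_n(x')=a((x'-x)/h)-\bar a_n$, where $\bar a_n=Ea((X_0-x)/h)=O(h^d)$ in case (a), and $\bar a_n=0$ in case (b). Let $\gamma_r$ be the flow of the vector field $v$ on $[0,1]$, and set

$$F^t(y|x')=\gamma_{-t\varepsilon a_n(x')}\big(F(y|x')\big),\qquad t\in\mathbb R .$$

Under $F^t$ we have $Y_i=Q(U_i^t|X_i)$, where $U_i^t=\gamma_{t\varepsilon a_n(X_i)}(U_i)$. So the data are a fixed function of $(X_i,U_i^t)_{i\in\mathcal I_n}$. Let $P^t$ be the law of this array.

**Lemma 4.6.** *Under the hypotheses of Theorem 4.3, let $\Lambda=f(x)\|v\|_{\mathcal H}^2\int a^2$. There are statistics $\Delta_n$ such that, under $P^0$ and for every $t$,*

$$\log\frac{dP^t}{dP^0}=t\Delta_n-\frac{t^2\Lambda}2+o_P(1),\qquad\Delta_n\Rightarrow\mathcal N(0,\Lambda).$$

**Proof of Theorem 4.3.** Attainment follows from Theorem 4.2(i). For the rest we may suppose $\sigma_*>0$. Since $\varepsilon\asymp h^s$, the functions $\varepsilon a_n$ are bounded in $C^s$. Also $\gamma_{-r}'=1-rv'+O(r^2)$. Hence $F^t\in\mathcal F_n(L)$ for some $L=L(t,a,v)$.

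A change of variable in $u$ shows that, under $F^t$,

$$E^K\psi_x\big(Y_0,\theta_h(F)+\varepsilon\tau\big)=\varepsilon\Big(-\Gamma\tau-t\int Ka\int g_\psi v'+o(1)\Big).$$

Therefore $\varepsilon^{-1}(\theta_h(F^t)-\theta_h(F))\to t\dot\theta$, where $\dot\theta=-\Gamma^{-1}\int Ka\int g_\psi v'$.

This relation and Lemma 4.6 are the hypotheses of the Hájek–Le Cam theorems (van der Vaart and Wellner (1996), Theorems 3.11.2 and 3.11.5). They give two conclusions. First, the supremum over finite sets of values of $t$ of the lower limit of the maximal risk is at least $E\rho(|\mathcal N(0,\dot\theta^2/\Lambda)|)$. Second, any limit law not depending on $t$ has $\mathcal N(0,\dot\theta^2/\Lambda)$ as a convolution factor. Here

$$\frac{\dot\theta^2}{\Lambda}=\frac1{f(x)\Gamma^2}\cdot\frac{(\int Ka)^2}{\int a^2}\cdot\frac{(\int g_\psi v')^2}{\|v\|_{\mathcal H}^2}.$$

By the density statement in Theorem 4.1, the supremum of this over $a$ and $v$ is $\sigma_*^2$. This proves (i). For (ii), let $\dot\theta^2/\Lambda\to\sigma_*^2$ and apply Lévy's continuity theorem to the other factor. ∎

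### 4.4 Two examples

Both examples are in case (H5)(a).

*Gaussian copula.* Let $U_i=\Phi(\eta_i)$, where $(\eta_i)$ is a standardized Gaussian field. Let $\hat\eta_0=E[\eta_0|\eta_j,j\ne0]$, and suppose that the kriging variance $\kappa=E(\eta_0-\hat\eta_0)^2$ is positive. Then $\ell=\{\eta_0-(\eta_0-\hat\eta_0)/\kappa\}/\Phi'(\eta_0)$. With $z=\Phi^{-1}(u)$, this gives $J(u)=(\kappa^{-1}-1)/\Phi'(z)^2$.

Let $H_k$ be the orthonormal Hermite polynomials. The functions $v_k=\Phi'(z)H_{k-1}(z)/\sqrt k$ satisfy $v_k'=-H_k(z)$ and $-v_k''=kv_k/\Phi'(z)^2$. They therefore form an orthogonal basis of $\mathcal H$. For $g=\sum_{k\ge1}g_kH_k(z)$ we obtain

$$V(g)=\sum_{k\ge1}g_k^2\,\frac{k\kappa}{1+(k-1)\kappa}.$$

As $\kappa\to0$, $V(g)\sim\kappa\sum kg_k^2$ whenever the sum is finite. This is the case for Huber's score and a Gaussian conditional law. For the median, $g_k^2\asymp k^{-3/2}$ along odd $k$, so $V(g)\asymp\sqrt\kappa$. Thus, when both are estimated efficiently, the efficiency of the median relative to Huber's functional tends to zero as the dependence becomes strong.

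*Two regimes.* Let $U_i=(B_i+V_i)/2$. Here $(B_i)$ is a finitely dependent stationary field of fair bits that is not i.i.d., and the $V_i$ are i.i.d. uniform and independent of it. Both halves of $(0,1)$ lie in $O$, with $J=0$. The point $1/2$ does not, since otherwise the ranks would be independent. The limit in Theorem 4.2(ii) is then a Brownian bridge pinned also at $1/2$. For the conditional median $\sigma_*=0$, so the stochastic error of $\hat\theta_x$ is $o_P((nh^d)^{-1/2})$.

## 5 Appendix

Below $R=\lceil n^\eta\rceil$, where $\eta>0$ is as small as needed.

**Proof of Lemma 4.1.** (i) Split the sites into $R^N$ residue classes modulo $R$. By (2.1), the variables of one class are within $O(n^{-D})$ in total variation of independent copies, for every $D$. By Bernstein's inequality, each centred class sum is at most $C_DA(\sqrt{n\nu\log n}+\log n)$ outside an event of probability $O(n^{-D})$. Summing over the classes gives the bound.

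For the uniform version, treat $\xi^+$ and $\xi^-$ separately. Apply the bound at the quantiles of $Y_0$ of orders $l/n^2$, and use monotonicity in $y$ between them.

(ii) By (H1), each covariance is at most $CA^2t^{2d}$. By (2.1), the lags $|j|>R$ contribute $A^2O(n^{-D})$ in total. Choose $\eta$ so that $R^N\le t^{-d/2}$.

(iii) Cut $\mathcal I_n$ into cubes of side $R^2$ separated by corridors of width $R$. By (ii), the sum over any set $E$ of sites has variance $|E|h^d(\sigma^2+o(1))$. So the $o(n)$ leftover sites can be ignored. By (2.1), the sums over the cubes may be taken independent. They are bounded by $2AR^{2N}=o(1/\varepsilon)$, and Lindeberg's theorem applies. ∎

**Proof of Lemma 4.2.** By (2.1), at a cost $O(n^{-D})$ in total variation, we may take the data on $\mathcal I^0$ to be independent of the data within distance $M$ of $\mathcal I^1$. Put $\delta=(nh_0^d)^{-1/2}\asymp\varepsilon^{3/4}$. Then $\delta^2$ and $h_0^s$ are negligible.

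We first expand the estimated ranks. On each cube of Step 1, let $e$ be the vector formed by an $L^2(f)$-orthonormal basis of the affine functions, so that $|e|\le Ch_0^{-d/2}$. Put $\Pi(x',x'')=e(x')^\top e(x'')$ if the two points lie in the same cube, and $\Pi=0$ otherwise. By Lemma 4.1(i), uniformly over the cubes,

$$\mathbb P_0[ee^\top]-\mathrm{Id}\prec\delta,\qquad\sup_y\big|\mathbb P_0[e(X)(1\{Y\le y\}-F(y|X))]\big|\prec n^{-1/2}.$$

On each cube, $F(y|\cdot)$ is within $Ch_0^s$ of an affine function. Hence $\tilde U_i-U_i=\Xi(X_i,U_i)$ up to a uniformly negligible term, where

$$\Xi(x',u)=\mathbb P_0\big[\Pi(x',X)\big(1\{Y\le Q(u|x')\}-F(Q(u|x')\,|X)\big)\big],\qquad\sup|\Xi|\prec\delta .$$

The derivatives of $\zeta$ of order at most two are bounded by $n^{o(1)}$ for ranks in $[-1/M,1+1/M]$. By Taylor's formula, the left side in the lemma equals

$$\sum_{|j|\le M}t^{-d}\,\mathbb P_1\big[k(X_i)\,\partial_j\zeta(W_i)\,\Xi(X_{i+j},U_{i+j})\big]$$

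up to a negligible term. Apply Lemma 4.1(i) conditionally on the data in $\mathcal I^0$. Each summand may then be replaced by its conditional mean, with an error $\prec\delta(nt^d)^{-1/2}$, which is negligible. By the definition of $\Xi$, the $j$th conditional mean has the form $\mathbb P_0H_j(X,Y)$, where $H_j$ is deterministic and $E[H_j(X,Y)|X]=0$.

For $j\ne0$, the bound on the bivariate densities gives

$$|H_j(x'',y)|\le n^{o(1)}t^{-d}E\big[|k(X_0)|\,|\Pi(X_j,x'')|\big]\le n^{o(1)}.$$

So $\mathbb P_0H_j\prec n^{-1/2}=\varepsilon h^{d/2}$, which is negligible.

For $j=0$ we use the identity

$$E_{x'}\big[\partial_0\zeta\,1\{y\le Q(U_0|x')\}\big]=A_{x'}\zeta(1)-A_{x'}\zeta(F(y|x')).$$

Since $\int|\Pi(x',x'')|f(x')\,dx'\le C$, it gives

$$|H_0(x'',y)|\le Ct^{-d}\,1\{|x''-x|\le C't\}\sup_{|x'-x|\le Ct}\|A_{x'}\zeta\|_\infty .$$

Take $T=\mathbb P_0H_0$. Its two bounds follow from Lemma 4.1(i) and (ii), as $|\mathcal I^0|\sim n/\log n$. ∎

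**Proof of Lemma 4.3.** The previous proof shows that $\tilde U_i-U_i$ is uniformly small. By Lemma 4.1(i) and (H5), so is $\hat d_k-d_k$.

Let $\zeta$ be as in Lemma 4.2, let $m_\zeta(x')=E_{x'}\zeta$, and let $\hat m_\zeta$ be the quadratic fit of $\zeta(\tilde W_i)$ on the window of radius $h_1$. By (H5), $m_\zeta$ is within $n^{o(1)}h_1^{s'}$ of a quadratic polynomial on this window. In the basis of monomials in $(X-x)/h_1$, the Gram matrix normalized by $nh_1^d$ has an inverse $\prec1$. Decompose

$$\zeta(\tilde W)=m_\zeta(X)+\{\zeta(W)-m_\zeta(X)\}+\{\zeta(\tilde W)-\zeta(W)\},$$

and apply Lemmas 4.1(i) and 4.2 with $t=h_1$ to the last two terms. Since $h_1^{s'}=h^{(s+s')/2}$ and $(nh_1^d)^{-1/2}$ are negligible, $\hat m_\zeta-m_\zeta$ is uniformly negligible on the window.

By linearity of the fit,

$$\hat c_i=c(\tilde W_i)-\hat m_c(X_i)-\sum_{k\le q}(\hat d_k-d_k)\{b_k(\tilde U_i)-\hat m_{b_k}(X_i)\}.$$

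This proves the first assertion. Lemmas 4.1(i) and 4.2 with $t=h$ give $\langle\zeta(\tilde W)-\hat m_\zeta\rangle\prec\varepsilon$. So $\langle\hat c\rangle\prec\varepsilon$, and the sum over $k$ contributes a negligible term to $\langle\hat c\rangle$.

It remains to bound the term $T$ of Lemma 4.2 for the coordinates of $c$. The $d_k$ are the coefficients of $u\mapsto E_x[\partial_0p|U_0=u]$ in the basis $(b_k')$. Each coordinate of this function is bounded by $M$. By the Cauchy–Schwarz inequality, coordinatewise,

$$|A_xc(u)|=\Big|\sum_{k>q}d_k\,(b_k(u)-b_k(0))\Big|\le CMq^{-1/2}.\tag{5.1}$$

By (H5), $A_{x'}c-A_xc$ is small for $|x'-x|\le Ch$. Summing over the $q^{o(1)}$ coordinates gives $E|T|^2\le\varepsilon^2q^{-1+o(1)}=o(\varepsilon^2/M^2)$. ∎

**Proof of Lemma 4.4.** For a function $r(X_0,U_0)$ put

$$\beta(r)=\big(E^K[c_0c_0^\top]+M^{-1}\mathrm{Id}\big)^{-1}E^K[c_0r].$$

This vector minimizes $E^K(r-\beta^\top c_0)^2+|\beta|^2/M$. Comparison with $\beta=0$ gives

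$$E^K\big(r-\beta(r)^\top c_0\big)^2+|\beta(r)|^2/M\le E^Kr^2.\tag{5.2}$$

By (2.3), the weighted average in the lemma equals $\langle g_n\rangle-\hat\beta^\top\langle\hat c\rangle$, where $\hat\beta=(\langle\hat c\hat c^\top\rangle+M^{-1}\mathrm{Id})^{-1}\langle\hat cg_n\rangle$. By Lemmas 4.1(i) and 4.3, $\hat\beta-\beta(g_n)$ is small. Since $|\beta(g_n)|\le C\sqrt M$, Lemma 4.3 gives

$$\frac{\sum\pi_ig_n}{\sum_{\mathcal I^1} K_i}-E^Kg_n=\big\langle g_n-E^Kg_n-\beta(g_n)^\top c\big\rangle+o_P(\varepsilon).\tag{5.3}$$

The variable $\xi_0=K_0(g_n-E^Kg_n-\beta(g_n)^\top c_0)$ is centred and bounded by $n^{o(1)}$. Also $h^{-d}\mathbb P_1K\to f(x)$ in probability. By Lemma 4.1(iii), it suffices to prove that $h^{-d}E\xi_0^2\to f(x)V(g)\int K^2$.

By (5.2) with $r=g_n-g$, we may replace $g_n$ by $g$. By (H5), replacing $P_{x'}$ by $P_x$ for $|x'-x|\le Ch$ changes $\beta(g)$ and all the moments involved by small terms. So it suffices to show that

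$$V_n:=E_x\big(g(U_0)-\beta_n^\top(c-E_xc)\big)^2\to V(g),$$

where $\beta_n$ minimizes this expression plus $|\beta|^2/M$.

The coordinates of $c-E_xc-A_xc(U_0)$ belong to $\mathcal C$. By (5.1), $\sup_u|\beta_n^\top A_xc(u)|\to0$. So (4.1) gives $\liminf V_n\ge V(g)$.

Conversely, fix a polynomial $\zeta$. For large $n$ we have $\zeta=\beta^\top p$, with $|\beta|$ not depending on $n$. By (5.1), $\beta^\top(c-E_xc)$ tends uniformly to the centred version of $\zeta-A_x\zeta(U_0)$. Hence

$$\limsup V_n\le E_x\big(g(U_0)-\zeta+A_x\zeta(U_0)\big)^2.$$

Polynomials are dense in $\mathcal D$ for the norm $\sup|\zeta|+\sup|\partial_0\zeta|$. So (4.1) gives $\limsup V_n\le V(g)$. ∎

**Proof of Lemma 4.5.** By the uniform part of Lemma 4.1(i), (5.3) holds uniformly in $y$ for $g_n=1\{Y_0\le y\}-F_h(y)$. We may therefore study its leading term.

Let $A$ be an interval of $F_h$-mass $m$, and put $r=1_A(Y_0)-m$ and $\xi_0=K_0(r-\beta(r)^\top c_0)$. Since $E^Kc_0=0$, we have $|\beta(r)|\le n^{o(1)}m$. Together with (5.2), this gives

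$$|\xi_0|\le n^{o(1)},\qquad E|\xi_0|\le n^{o(1)}h^dm,\qquad E\xi_0^2\le Ch^dm .$$

Let $S=\varepsilon\sum_{\mathcal I^1}\xi_i$ and suppose $m\ge\varepsilon^2/2$. Each covariance at a nonzero lag is at most $n^{o(1)}h^d\min(m,h^d)\le n^{o(1)}h^{5d/4}m^{3/4}$. Splitting the lags at $R$ gives $ES^2\le Cm^{3/4}$.

Next consider the fourth cumulant of $S$. Quadruples of sites that split into two groups more than $R$ apart contribute $O(n^{-D})$. There are $O(nR^{3N})$ other quadruples, and each contributes at most $\varepsilon^4n^{o(1)}h^dm$. Hence $ES^4\le Cm^{3/2}$.

Take a grid of mesh $1/\lceil\varepsilon^{-2}\rceil$ on the $F_h$ scale. By Theorem 12.2 of Billingsley (1968), the moment bound implies that the oscillation over the grid points of an interval of mass $\omega$ exceeds $\lambda$ with probability at most $C\omega^{3/2}\lambda^{-4}$. Summing over $O(1/\omega)$ intervals proves equicontinuity on the grid.

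Between consecutive grid points, the normalized control term varies by a quantity $\prec\varepsilon^2$. By monotonicity, the normalized empirical term varies by at most its increment over the cell plus $O(\varepsilon)$. Since $F_h\to F(\cdot|x)$ uniformly, the lemma follows. ∎

**Proof of Lemma 4.6.** The sample need not have a density, so we work from integration by parts. The argument is an approximate form of the classical derivation of quasi-invariance from such a formula (Bell (1985)).

Let $\mathcal T_t$ be the map $(X_i,U_i)_{\mathcal I_n}\mapsto(X_i,U_i^t)_{\mathcal I_n}$. It is a flow with generator

$$\mathcal X=\varepsilon\sum_{i\in\mathcal I_n}a_n(x_i)v(u_i)\,\partial/\partial u_i .$$

Put $S_i=-v'(U_i)-v(U_i)\ell_{X_i}(W_i)$ and $\Sigma_n=\varepsilon\sum_{\mathcal I_n} a_n(X_i)S_i$. Apply (4.2) at each site, conditionally on the design in case (a) and on $X_i$ in case (b). This gives

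$$E[\mathcal XH]=E[\Sigma_nH]\tag{5.4}$$

for every continuous function $H$ of the sample that is continuously differentiable in the ranks.

*Approximation of the score.* Fix $\omega\in(0,1)$ and a polynomial $\zeta$ with $E_x(S_v-\zeta)^2\le\omega^2$. Put

$$\Delta=\varepsilon\sum a_n(X_i)\{\zeta(W_i)-E_{X_i}\zeta\},$$

summing over the $n(1-o(1))$ sites of $\mathcal I_n$ at which $\zeta(W_i)$ is a function of the sample. Write $\Sigma_n-\Delta=\varepsilon\sum a_n(X_i)r_i$. We claim that

$$\limsup E(\Sigma_n-\Delta)^2\le C\omega^2.\tag{5.5}$$

In case (a), the $r_i$ are independent of the design and $Ea_n(X_0)=0$. By Lemma 4.1(ii), the conditional second moment given the ranks is at most

$$\varepsilon^2\sum_j|\operatorname{Cov}(a_n(X_0),a_n(X_j))|\,\sum_ir_i^2\le\frac Cn\sum_ir_i^2 .$$

Taking expectations gives (5.5).

In case (b), the variables $a_n(X_i)r_i$ are centred. By (H6), they have finite range and fourth moment $O(h^d)$. By Hölder's inequality and (H1), their covariances at nonzero lags are $O(h^{3d/2})$. By (2.1) and the moment bound, lags beyond $R$ contribute $O(n^{-D})$. So only the variances matter. By (4.2), (H5) and (H6), as $x'\to x$,

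$$E_{x'}(S_0-\zeta)^2=\int(v'^2+J_{x'}v^2)-2E_{x'}[v(U_0)\partial_0\zeta]+E_{x'}\zeta^2\ \to\ E_x(S_v-\zeta)^2 .$$

This again gives (5.5).

Next,

$$\mathcal X\Delta=\varepsilon^2\sum_i\sum_ja_n(X_i)a_n(X_{i+j})\,v(U_{i+j})\,\partial_j\zeta(W_i).$$

By (H1), the terms with $j\ne0$ have total $L^1$ norm $O(h^d)$. By Lemma 4.1(ii) and (4.2), the sum of the terms with $j=0$ converges in $L^1$ to $f(x)E_x[S_v\zeta]\int a^2=\Lambda+O(\omega)$.

By Lemma 4.1(iii), $\Delta$ is asymptotically centred normal with variance $\Lambda+O(\omega)$. In case (a), the part of $\Delta$ that involves $\bar a_n$ has variance $O(h^d)$ and does not affect this limit. Letting $\omega\to0$ slowly with $n$, we obtain statistics $\Delta_n$ such that

$$E|\Sigma_n-\Delta_n|\to0,\qquad E|\mathcal X\Delta_n-\Lambda|\to0,\qquad\Delta_n\Rightarrow\mathcal N(0,\Lambda).\tag{5.6}$$

*The likelihood ratio.* Fix $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$, and put

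$$L_r(z)=e^{rz-r^2\Lambda/2}\chi(z-r\Lambda).$$

Then $\partial_rL_r=zL_r-\Lambda L_r'$. For a smooth function $H$ of the sample with $|H|\le1$, let

$$m(r)=E\big[(H\circ\mathcal T_r)\,L_{t-r}(\Delta_n)\big].$$

We have $\partial_r(H\circ\mathcal T_r)=\mathcal X(H\circ\mathcal T_r)$. Applying (5.4) to the product in $m(r)$ gives

$$m'(r)=E\Big[(H\circ\mathcal T_r)\big\{(\Sigma_n-\Delta_n)L_{t-r}(\Delta_n)+(\Lambda-\mathcal X\Delta_n)L_{t-r}'(\Delta_n)\big\}\Big].$$

By (5.6), this tends to zero uniformly in $H$ and in $r$ between $0$ and $t$. Comparing $m(t)$ with $m(0)$, we get

$$\sup_{|H|\le1}\Big|\int H\,dP^t-\int H\,L_t(\Delta_n)\,dP^0\Big|\le E[1-\chi(\Delta_n)]+o(1).$$

The left side is the total variation norm of $P^t-L_t(\Delta_n)P^0$. It is therefore at least $\int|dP^t/dP^0-L_t(\Delta_n)|\,dP^0$.

Now take $\chi=1$ on a long interval. By (5.6), the upper limit of the right side is then arbitrarily small, and $L_t(\Delta_n)=e^{t\Delta_n-t^2\Lambda/2}$ with probability arbitrarily close to one. Hence $dP^t/dP^0-e^{t\Delta_n-t^2\Lambda/2}\to0$ in $P^0$-probability. As $\Delta_n$ is tight, we may take logarithms. ∎
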